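# k-Commodity Integer Network Synthesis Problem: Additive Error of Order k² Is Achievable and, for Large k, NP-Hard to Improve

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-commodity integer network synthesis problem, each of $k$ commodities has a symmetric, non-negative, integer $n\times n$ matrix of flow requirements. One seeks an undirected network with integer edge capacities of least sum such that, whichever pair of nodes is selected for each commodity, the $k$ required flows can be sent at the same time. The flows may be fractional. We give a combinatorial $O(kn^2)$ algorithm whose solution exceeds the optimum by at most $\frac32k(k+2)$. We also prove that there are absolute constants $k_0$ and $\gamma>0$ such that, for every fixed $k\ge k_0$, achieving additive error $\gamma k^2$ is NP-hard, even with 0/1 requirements. Thus, unless P = NP, the problem has no polynomial algorithm for a sufficiently large constant number of commodities, and the least additive error attainable in polynomial time grows as $\Theta(k^2)$. The constant $k_0$ given by the proof is very large.

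*Key words:* Multicommodity Flow, Network Synthesis, Additive Approximation, NP-Completeness

## 1. Introduction

The network synthesis problem of Gomory and Hu [4] and Mayeda [12] asks for an undirected network of least total capacity that can meet, one at a time, given flow requirements between pairs of nodes. Capacity may be installed between any two nodes, always at unit cost. The problem remains easy when the capacities have to be integers [2,14]. If no node has largest requirement 1, the integer optimum is the continuous optimum rounded up. Frank [3] extended this theory to the augmentation of an existing network, and tree-metric costs are treated in [6,7].

Kabadi, Chandrasekaran and Nair [10] introduced a version in which two commodities use the network together. They solved several special cases and gave an algorithm with additive error 3 for the general case. A related model, in which two different requirements are drawn from a single matrix, was studied by Hassin and Levin [5].

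Our subject is the problem of [10] with any number of commodities, which we denote by $k$-INSP:

*The input consists of symmetric, non-negative, integer matrices $R^t=(r^t_{ij})$, $t=1,\dots,k$, with zero diagonals, indexed by $N=\{1,\dots,n\}$. A **scenario** selects a pair of distinct nodes $(i_t,j_t)$ for each $t$. An undirected network $G=[N,E,c]$ is **feasible** if in every scenario it can carry, simultaneously for all $t$, a flow of value $r^t_{i_tj_t}$ from $i_t$ to $j_t$. Find a feasible network with integer capacities that minimizes $z(G)=\sum\{c(e):e\in E\}$.*

As in [10], the flows need not be integral. We write OPT for the optimal value.

The continuous version is solved, for every $k$, by superposing $k$ Gomory–Hu networks. Superposing optimal *integer* networks, however, can give an error proportional to $n$. The analysis that avoids this loss in [10] rests on Hu's two-commodity max-flow min-cut theorem [8], which fails for three commodities. This raises two questions. Can the error always be bounded in terms of $k$ alone? If so, is an error really necessary, or can the problem be solved exactly for each fixed $k$, as it can for $k=1$? We answer both.

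(i) For every $k$, a feasible network of value at most $\mathrm{OPT}+\frac32k(k+2)$ can be found in $O(kn^2)$ time (Theorem 8).

(ii) There is a constant $k_0$ such that, for every fixed $k\ge k_0$, it is NP-complete to decide whether OPT equals the continuous optimum, even for 0/1 matrices (Theorem 12).

(iii) There is a constant $\gamma>0$ such that, for every fixed $k\ge k_0$, it is NP-hard to achieve additive error $\gamma k^2$ (Theorem 13).

To our knowledge, no error bound independent of $n$ was previously known for $k\ge3$, and no hardness result was known for any $k$. Hardness results for robust network design, such as [1], have a supply graph, edge costs and a demand polytope in the input. Here the supply graph is complete, the costs are uniform, and only a constant number of unit demands are active at a time. Our $k_0$ is very large, and (ii) and (iii) say nothing about smaller $k$.

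Section 2 fixes notation and quotes the results we use. Section 3 gives a lower bound on OPT and shows that it can be off by order $k^2$. The algorithm is presented in Section 4. Section 5 proves (ii), and Section 6 deduces (iii).

## 2. Notation And Known Results

We call $a^t_i=\max_j r^t_{ij}$ the *potential* of node $i$ for commodity $t$, and $d_i=\sum_ta^t_i$ the *load* of $i$. For $X\subset N$, let $c[X]$ be the capacity of the cut $(X,N-X)$, and let $r^t(X)=\max\{r^t_{ij}:i\in X,\ j\notin X\}$. Every feasible network satisfies

$$c[X]\ \ge\ \sum_{t=1}^k r^t(X)\qquad\text{for all }\varnothing\ne X\subsetneq N.\tag{1}$$

In particular, the *degree* $c[\{i\}]$ of node $i$ is at least $d_i$, so $z(G)\ge\frac12\sum_id_i$. By [4] and superposition, $\frac12\sum_i d_i$ is the continuous optimum. A node is *tight* if its degree equals its load. A network is *tight* if all its nodes are tight. From now on, networks on $N$ have integer capacities.

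A network is *separable* if $c=c^1+\dots+c^k$, where each $c^t$ is non-negative and half-integral, and the maximum flow between $i$ and $j$ under $c^t$ is at least $r^t_{ij}$ for all $i\neq j$. A separable network is feasible.

We use three published results. The first is the SC-algorithm, applied to the requirements $\min\{w_i,w_j\}$.

**Theorem 1** ([14]; see also [10, Theorem 4]) *Let $(w_i:i\in M)$ be integers, each at least 2, whose maximum is attained at least twice. In $O(|M|^2)$ time one can construct a network on $M$, with integer capacities of sum $\lceil\frac12\sum_i w_i\rceil$, in which the maximum flow between any two nodes $i,j$ is at least $\min\{w_i,w_j\}$.*

Let $C$ and $D$ be non-negative vectors indexed by the unordered pairs of a finite set $Q$. We say that $D$ is *routable in* $C$ if the demands $D$ can be met simultaneously within the capacities $C$. A *semimetric* is a non-negative vector on these pairs that satisfies the triangle inequality.

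**Theorem 2** ([9,13]) *$D$ is routable in $C$ if and only if $\ell\cdot(C-D)\ge0$ for every semimetric $\ell$ on $Q$.*

**Theorem 3** ([11]) *Given a bipartite graph, some of whose vertices are precoloured with colours from $\{1,2,3\}$, it is NP-complete to decide whether the precolouring extends to a proper 3-colouring.*

## 3. A Lower Bound For The Optimal Value Of k-INSP

A node of load 1 costs a whole edge, although it contributes only one half to the continuous optimum. We remove such nodes one at a time.

**Pruning algorithm**

**Step 0:** Compute all potentials and loads. Set $p=0$.

**Step 1:** If no node has load 1, stop. Otherwise choose $u$ with $d_u=1$, and choose $t$ and $v$ with $r^t_{uv}=1$.

**Step 2:** Record the edge $(u,v)$, with capacity 1, and increase $p$ by 1. For each $j\ne u,v$, replace $r^t_{vj}$ and $r^t_{jv}$ by $\max\{r^t_{vj},r^t_{uj}\}$. Delete $u$, update the potentials and loads, and go to Step 1.

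The only remaining potential that Step 2 can change is $a^t_v$, so the algorithm takes $O(kn^2)$ time. We call the final instance the *pruned instance*. Its loads $d^*_i$ are all different from 1. Define

$$\mathrm{LB}=p+\tfrac12\sum_i d^*_i .$$

If the original instance has no node of load 1, then LB is the continuous optimum.

**Lemma 4** *We have $\mathrm{OPT}\ge\mathrm{LB}$. Adding the recorded edges to a separable network for the pruned instance gives a separable network for the original instance.*

**Proof.** Consider one execution of Step 2, and let $G$ satisfy (1) before it. Some edge $(u,w)$ of $G$ has capacity at least 1. Contracting $u$ into $w$ gives a network $G'$ with $z(G')\le z(G)-1$.

For $X\subset N-\{u\}$, put $X'=X\cup\{u\}$ if $w\in X$, and $X'=X$ otherwise. The capacity of the cut $X$ in $G'$ is $c[X']$. An entry $r^t_{vj}$ changes only from 0 to 1, and only when $r^t_{uj}=r^t_{uv}=1$. If $X$ separates $v$ from such a node $j$, then $X'$ separates $u$ from $v$ or from $j$. Hence, for every commodity, the new requirement of $X$ is at most the old requirement of $X'$. So $G'$ satisfies (1) after the step.

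Starting from an optimal network and repeating this $p$ times, we obtain a network of value at most $\mathrm{OPT}-p$ that satisfies (1) for the pruned instance. Summing its degrees gives $\mathrm{OPT}\ge\mathrm{LB}$.

For the second statement, undo the steps in reverse order, assigning the edge $(u,v)$ to commodity $t$. This edge meets the requirement $r^t_{uv}=1$. A requirement $r^t_{uj}=1$ with $j\ne v$ is met by this edge followed by a unit flow from $v$ to $j$. No other positive requirement involves $u$, and Step 2 decreased no entry between the remaining nodes. ∎

The contraction argument follows [10, Lemma 6], but the loads must be those of the pruned instance. If the only requirements are $r^1_{12}=r^2_{23}=1$, then $\mathrm{OPT}=p=2$, and adding half the original load of node 2 would give 3. The bound in [10, Lemma 7] needs the same adjustment, and we do not use it.

We next look at the structure of tight nodes. In a *group instance*, each commodity $t$ has a family of disjoint node sets, its *groups*, each with at least three nodes. For $i\ne j$ we have $r^t_{ij}=1$ if $i$ and $j$ lie in the same group of $t$, and $r^t_{ij}=0$ otherwise. A node *takes part* in $t$ if it lies in a group of $t$. Two nodes *share* $t$ if both take part in it, not necessarily in the same group. Commodity $t$ *crosses* $X$ if $r^t(X)=1$.

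**Lemma 5** *Let $u$ and $v$ be tight nodes of a feasible network for a group instance. If they share exactly $m$ commodities, then $c((u,v))\le\lfloor m/2\rfloor$.*

**Proof.** Groups have at least three nodes, so every commodity in which $u$ or $v$ takes part crosses $\{u,v\}$. By (1), $d_u+d_v-2c((u,v))\ge d_u+d_v-m$. ∎

**Theorem 6** *For every $k\ge4$ there is a group instance with all loads equal to 2 for which $\mathrm{OPT}\ge\mathrm{LB}+k(k-1)/10$.*

**Proof.** Take one node for each of the $n=\binom k2$ pairs of commodities. Commodity $t$ has one group, formed by the $k-1$ pairs that contain $t$. Then $\mathrm{LB}=n$.

Suppose a feasible network of value $z$ has $m$ tight nodes. Two nodes share at most one commodity, so by Lemma 5 no two tight nodes are adjacent. Thus $z\ge2m$. The other nodes have degree at least 3, so $2z\ge3n-m$. Together these give $5z\ge6n$. ∎

## 4. An Algorithm For The k-INSP Problem

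Gomory and Hu serve a commodity by cycles of capacity one half. We shall arrange such cycles so that each edge is used by exactly two of them, which makes the capacities integral.

The algorithm first splits each potential into a small part, at most 3, and a remainder different from 1. The remainders are handled by Theorem 1. Each unit of a small part becomes a *token*. At every node, the tokens are combined in pairs to label half-edges, which we call *stubs*. Stubs with equal labels are then joined, without closing a cycle for either token. The stubs left over are attached to an auxiliary node $h$. The joining may be viewed as splitting off edges at $h$, as in [3], restricted to edges with equal labels.

**Pairing algorithm**

**Step 0:** Run the Pruning algorithm. Steps 1–4 refer to the pruned instance. Create a new node $h$.

**Step 1:** Put $u^t_i=a^t_i$ if $a^t_i\le3$, and $u^t_i=2$ otherwise. Put $w^t_i=a^t_i-u^t_i$. For each $t$ with some $w^t_i>0$, apply Theorem 1 to the nodes with $w^t_i>0$ together with $h$, where $w^t_h=2$. Call the resulting network $G^t$. For every other $t$, let $G^t$ be empty.

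**Step 2:** Node $i$ holds the tokens $(t,l)$ with $1\le l\le u^t_i$. For each node of positive load, list its tokens commodity by commodity. Within commodity $t$ use the order $(t,1),(t,3),(t,2)$, omitting tokens that the node does not hold. If the list is $\tau_1,\dots,\tau_m$, create $m$ stubs at the node, with labels $\{\tau_1,\tau_2\},\{\tau_2,\tau_3\},\dots,\{\tau_m,\tau_1\}$.

**Step 3:** For a token $\tau$, let $F_\tau$ be the graph on the holders of $\tau$ formed by those edges, created so far in this step, whose labels contain $\tau$. While some label $\{\sigma,\tau\}$ is carried by at least three stubs, choose two of them whose nodes lie in different components of $F_\sigma$ and in different components of $F_\tau$. Replace these two stubs by an edge between their nodes, with capacity 1 and label $\{\sigma,\tau\}$.

**Step 4:** Replace each remaining stub by an edge from its node to $h$, with capacity 1 and the same label.

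**Step 5:** Superpose the edges of Steps 3 and 4 and the networks $G^t$. Identify $h$ with any node of the pruned instance and delete loops. Add the edges recorded in Step 0, and output the resulting network $G^*$.

Theorem 1 applies in Step 1, because every positive $w^t_i$ is at least 2 and the largest potential of a symmetric matrix is attained twice. In Step 2 we have $m\ge2$, because no load equals 1. So each token of a node occurs in exactly two of its stubs.

**Lemma 7** *The choice in Step 3 is always possible. After Step 4, the edges whose labels contain a given token form edge-disjoint cycles through $h$, possibly of length two, which cover all holders of that token.*

**Proof.** We maintain the following property. Every component of $F_\tau$ is a path, possibly a single node, and it carries exactly two stubs containing $\tau$, one at each end. This holds after Step 2.

Take any three stubs labelled $\{\sigma,\tau\}$. Of the three pairs among them, at most one lies within a component of $F_\sigma$, and at most one lies within a component of $F_\tau$. So some pair can be chosen. Joining it concatenates two paths of $F_\sigma$ and two paths of $F_\tau$, which preserves the property. Step 4 joins both ends of every path to $h$. ∎

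**Theorem 8** *The Pairing algorithm runs in $O(kn^2)$ time. Its output is separable, hence feasible, and*

$$z(G^*)\ \le\ \mathrm{LB}+\tfrac32k(k+2)\ \le\ \mathrm{OPT}+\tfrac32k(k+2).$$

**Proof.** Identifying $h$ with another node decreases no maximum flow. By Lemma 4, it is therefore enough to prove separability for the pruned instance, before this identification.

Give half of each labelled edge to each of its two tokens. By Lemma 7, the share of a token can carry one unit between any two of its holders, or between any holder and $h$. Let $c^t$ consist of $G^t$ and the shares of $(t,1)$, $(t,2)$ and $(t,3)$. Let $\lambda(i,j)$ be the maximum flow between $i$ and $j$ under $c^t$.

If $a^t_i,a^t_j\ge4$, then

$$\lambda(i,j)\ge2+\min\{w^t_i,w^t_j\}=\min\{a^t_i,a^t_j\}\ge r^t_{ij}.$$

For the other pairs, note that $\lambda(i,h)\ge\min\{a^t_i,3\}$ for every node $i$. Indeed, the tokens supply $a^t_i$ units when $a^t_i\le3$. When $a^t_i\ge4$, they supply two units and $G^t$ supplies two more. Hence, if $\min\{a^t_i,a^t_j\}\le3$, then

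$$\lambda(i,j)\ge\min\{\lambda(i,h),\lambda(j,h)\}\ge\min\{a^t_i,a^t_j\}\ge r^t_{ij}.$$

This proves separability.

We now count labels. At most $3k$ labels consist of two tokens of one commodity. In the list of Step 2, the tokens of commodity $t$ begin with $(t,1)$ and end with $(t,1)$ or $(t,2)$. So every other label is $\{(s,1),(t,1)\}$ or $\{(s,2),(t,1)\}$ with $s\ne t$. The number of labels is therefore at most

$$3k+\tbinom k2+k(k-1)=\tfrac32k(k+1).$$

At most two stubs of each label reach Step 4. Thus Steps 3 and 4 create at most $\frac12\sum_{i,t}u^t_i+\frac32k(k+1)$ edges. Also $z(G^t)\le\frac12\sum_{i\ne h}w^t_i+\frac32$ for each $t$. Adding these bounds and the $p$ recorded edges gives the first inequality. The second is Lemma 4.

Steps 0, 1 and 5 take $O(kn^2)$ time. There are $O(kn)$ stubs, and radix sorting groups them by label in $O(kn)$ time. Each stub keeps a pointer to the stub at the other end of each of its two paths. An iteration of Step 3 then inspects three stubs and takes constant time. ∎

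Since $G^*$ is separable, each commodity can be given a fixed share of every edge and routed without regard to the others. Allowing the routing to depend on the whole scenario saves at most $\frac32k(k+2)$ units of capacity.

## 5. Hardness For A Constant Number Of Commodities

We reduce from the problem of Theorem 3. Let $H$ be a bipartite graph with sides $V_1,V_2$ and a precolouring. We may assume that $H$ has no isolated vertex and that each component contains a precoloured vertex, since the other components can be discarded. We construct a group instance $I(H)$ that has a tight feasible network exactly when the precolouring extends.

The graph $H$ is encoded in commodities 1 and 2 alone. Its edges become nodes of load 2, which in a tight network have to lie on paths. The rest of the instance does not depend on $H$. It provides twelve end nodes for these paths and forces them to be paired into six *lanes*, one for each ordered pair of distinct colours. Placing a node on a lane then colours both ends of its edge.

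To force the pairing, the other commodities must use up the capacity that commodities 1 and 2 leave idle across certain cuts. The difficulty is that the position of this idle capacity depends on the scenario. We overcome it with an auxiliary network on a cube, in which capacity can be exchanged between positions without leaving slack in any coordinate cut.

### The auxiliary network

A *lane* is a pair $e=(e_1,e_2)$ of distinct colours. The points of $Q=\{0,1\}^{10}$ are called *sites*. Four of the ten coordinates are *main coordinates*. The other six are *colour coordinates*, indexed by the pairs $(t,i)$ with $t\in\{1,2\}$ and $i\in\{1,2,3\}$.

To each lane $e$ we assign two sites $\alpha_e$ and $\alpha'_e$. In the main coordinates they form a complementary pair of vectors of $\{0,1\}^4$. There are eight such pairs, and we give different lanes different pairs. In the colour coordinate $(t,i)$, both sites have a 1 if $e_t=i$, and a 0 otherwise.

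We work with vectors indexed by the unordered pairs of sites. Let $[\alpha\beta]$ be the unit vector of the pair $\{\alpha,\beta\}$. For a coordinate $s$, let $\pi_s(Y)$ be the sum of the entries of $Y$ over all pairs that differ in coordinate $s$. A *cube edge* is a pair that differs in just one coordinate, its *direction*. For lanes $e$ and $f$, define

$$C_{ef}=\sum_{g}[\alpha_g\alpha'_g]-\tfrac12[\alpha_e\alpha'_e]-\tfrac12[\alpha_f\alpha'_f],$$

where the sum is over all six lanes. Put $D_{ee}=0$ and, for $e\ne f$,

$$D_{ef}=\tfrac14\left([\alpha_e\alpha_f]+[\alpha_e\alpha'_f]+[\alpha'_e\alpha_f]+[\alpha'_e\alpha'_f]\right).$$

These will be the capacity left idle, and the demand passed on, by a commodity whose selected nodes lie in lanes $e$ and $f$.

**Lemma 9** *There are non-negative integer vectors $C$ and $D$, with $C$ positive on every cube edge, such that:*

*(a) $\pi_s(C-D)=-9$ for each main coordinate $s$, and $\pi_s(C-D)=1$ for each colour coordinate $s$;*

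*(b) for all lanes $e,f,e',f'$ with $e_1=f_1$ and $e'_2=f'_2$, the demand $D+D_{ef}+D_{e'f'}$ is routable in $C+C_{ef}+C_{e'f'}$.*

**Proof.** Call a triple $(\alpha,\beta,\delta)$ of distinct sites *straight* if $\beta$ agrees with $\alpha$ and $\delta$ in every coordinate in which those two agree. For a straight triple put

$$T_{\alpha\beta\delta}=[\alpha\beta]+[\beta\delta]-[\alpha\delta].$$

Then $\pi_s(T_{\alpha\beta\delta})=0$ for all $s$, and $\ell\cdot T_{\alpha\beta\delta}\ge0$ for every semimetric $\ell$. Let $L$ be the real linear span of these vectors. For each $s$, fix the unit vector $\varepsilon_s$ of one cube edge of direction $s$. We claim that

$$Y-\sum_s\pi_s(Y)\,\varepsilon_s\in L\qquad\text{for every vector }Y.\tag{2}$$

By induction on the Hamming distance, each $[\alpha\delta]$ is congruent modulo $L$ to a sum of cube edges. If $\alpha,\beta,\delta,\eta$ are the corners of a two-dimensional face of the cube, in cyclic order, then

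$$T_{\alpha\beta\delta}-T_{\alpha\eta\delta}+T_{\beta\alpha\eta}-T_{\beta\delta\eta}=2[\alpha\beta]-2[\delta\eta].$$

Hence all cube edges of one direction are congruent, and $Y$ is congruent to a linear combination of the $\varepsilon_s$. Applying $\pi_s$ identifies the coefficients. This proves (2).

Let $Z^+$ be the sum of the $\varepsilon_s$ over the colour coordinates. Let $Z^-$ be nine times their sum over the main coordinates. For lanes as in (b), consider

$$Y=Z^+-Z^-+C_{ef}-D_{ef}+C_{e'f'}-D_{e'f'}.$$

For a main coordinate $s$, we have $\pi_s(C_{ef})=5$ and $\pi_s(D_{ef})\le\frac12$, and likewise for $e',f'$. So $\pi_s(Y)\ge-9+10-1=0$. For $s=(1,i)$, we have $\pi_s(C_{ef})=\pi_s(C_{e'f'})=0$ and $\pi_s(D_{e'f'})\le1$. Moreover $\pi_s(D_{ef})=0$, because $e_1=f_1$. So again $\pi_s(Y)\ge0$. The case $s=(2,i)$ is symmetric.

By (2), each of these finitely many vectors $Y$ is a non-negative combination of the $\varepsilon_s$ plus a linear combination of the $T_{\alpha\beta\delta}$. Fix one such expression for each $Y$. Let $K$ be a positive integer at least as large as the absolute value of every coefficient that occurs. Summing over all straight triples, put

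$$C=Z^++K\sum\big([\alpha\beta]+[\beta\delta]\big),\qquad D=Z^-+K\sum[\alpha\delta].$$

Then $C$ is positive on every cube edge, and (a) holds. In (b), capacity minus demand equals $Y+K\sum T_{\alpha\beta\delta}$. This is a non-negative combination of the $\varepsilon_s$ and the $T_{\alpha\beta\delta}$, so (b) follows from Theorem 2. ∎

Fix $C$ and $D$. Let $|D|$ be the sum of the entries of $D$, and put $B=2|D|+4$.

### The instance I(H)

An instance of $k$-INSP has no pre-existing edges, so the auxiliary network has to be imposed through requirements. We do this with prisms, whose edges Lemma 5 will let us control.

A *prism* consists of an inner cycle $x_1,\dots,x_m$, an outer cycle $y_1,\dots,y_m$, and the edges $(x_l,y_l)$. Indices are taken modulo $m$, and $m$ will always exceed 3. Each prism comes with $m+1$ *private* commodities, used nowhere else and having one group each. These groups are the $m$ *sides* $\{x_l,x_{l+1},y_l,y_{l+1}\}$ and the *rim* $\{y_1,\dots,y_m\}$. Each inner edge also has an *owner*, a further commodity in which both its ends take part. Thus every edge of a prism is *associated* with exactly two commodities: two sides, a side and the rim, or a side and the owner.

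Every prism node is placed at a site, with $y_l$ at the same site as $x_l$. A *stop* at $\alpha$ is a run of $B+1$ consecutive inner nodes placed at $\alpha$. These nodes are called *taps* and are numbered $0,\dots,B$.

The instance consists of the following parts. All prisms are node-disjoint.

**Supply commodities.** For each pair $\{\alpha,\beta\}$, create $C(\alpha\beta)$ commodities. Each owns all inner edges of two prisms of its own. The inner cycle of each of these prisms consists of a stop at $\alpha$ followed by a stop at $\beta$. The commodity has *two* groups, the node sets of the two inner cycles.

**Demand commodities.** For each pair $\{\alpha,\beta\}$, create $D(\alpha\beta)$ commodities. Each again owns all inner edges of two prisms of its own. One inner cycle consists of a stop at $\alpha$, and the other of a stop at $\beta$. The commodity has *one* group, the union of the two inner cycles.

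**Lane prisms.** Each lane $e$ has one prism. Its inner cycle contains two *ports*, $q_e$ placed at $\alpha_e$ and $q'_e$ placed at $\alpha'_e$. They divide the cycle into a *1-arc* and a *2-arc*, owned by commodities 1 and 2 respectively. From $q_e$ to $q'_e$, each arc passes through an ordinary node at $\alpha_e$, a stop at $\alpha_e$, a stop at $\alpha'_e$, and an ordinary node at $\alpha'_e$. Ordinary nodes are neither taps nor ports.

**Bus commodities.** For each site $\alpha$ and each $b\in\{0,\dots,B\}$, the taps numbered $b$ at $\alpha$ form a *bus*. Create $B$ commodities for the site $\alpha$, each having the $B+1$ buses at $\alpha$ as its groups. Since $C$ is positive on every cube edge, every bus has at least three nodes.

**Commodities 1 and 2.** For each edge of $H$, create three *free nodes*. For $t=1,2$, commodity $t$ has the following groups.

- For each vertex $v\in V_t$ that is not precoloured, one group consists of the free nodes of the edges at $v$.
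- For each colour $i$, one group consists of all nodes, ports included, on the $t$-arcs of the two lanes with $e_t=i$, together with the free nodes of the edges whose end in $V_t$ is precoloured $i$.

This is a group instance, and it can be built in polynomial time. Free nodes have load 2, ports have load 4, taps have load $B+3$, and all other nodes have load 3. Put $\Delta=B+3$, and let $k_0$ be the number of commodities. Neither number depends on $H$.

**Lemma 10** *If the precolouring of $H$ extends, then $I(H)$ has a tight feasible network.*

**Proof.** Let $\chi$ be a proper extension. Assign the free nodes of each edge $v_1v_2$, where $v_t\in V_t$, to the lane $(\chi(v_1),\chi(v_2))$. The network consists of:

- all prism edges, with capacity 1;
- a cycle through the nodes of each bus, with capacity $B/2$;
- for each lane $e$, a path of capacity 1 from $q_e$ to $q'_e$ whose interior nodes are the free nodes assigned to $e$.

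This network is tight. Give half of each prism edge to each of its two associated commodities. Give half of each lane path to each of commodities 1 and 2. Give capacity $\frac12$ on each bus cycle to each of the $B$ bus commodities of its site.

The share of every commodity is now a union of node-disjoint cycles of capacity $\frac12$, which we call its *rings*. They cover all nodes taking part in the commodity. A private commodity has one ring. A supply or demand commodity has two, and a bus commodity has $B+1$. Commodity $t\in\{1,2\}$ has six rings, each formed by the $t$-arc and the path of one lane. A ring can carry one unit between any two of its nodes.

Fix a scenario. We may assume that the pair selected for each commodity lies in one of its groups, since any other pair requires no flow.

Route each private commodity and each bus commodity on the ring that contains its pair. At each site there are $B$ bus commodities and $B+1$ buses, so some bus cycle is entirely unused. Choose one at each site and call it the *idle bus*. Every stop has exactly one tap on the idle bus of its site. We call this tap the *gate* of the stop.

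Route each supply commodity on the ring that contains its pair. Its other ring is unused, and provides two arcs of capacity $\frac12$ between a gate at $\alpha$ and a gate at $\beta$. Together, these rings provide the capacities $C$ between sites.

If the pair of a demand commodity lies on one ring, route it there. Otherwise, use its two rings to connect each selected node to the gate of its ring. What remains is a unit demand between a gate at $\alpha$ and a gate at $\beta$. Together, these remaining demands are at most $D$.

Now let $t\in\{1,2\}$, and let the selected nodes lie on the rings of lanes $e$ and $f$. They belong to one group, so $e_t=f_t$ by our assignment of the free nodes. There are two cases.

(i) If $e=f$, route the commodity on that ring. Its other five rings provide the capacities $C_{ee}$.

(ii) Suppose $e\ne f$. The two gates of each of the two rings divide it into two arcs. From the selected node, send $\frac12$ to each gate, using an arc that contains this node. The other arc remains unused. The unused arcs of all six rings provide the capacities $C_{ef}$. To complete the unit flow it suffices to send $\frac14$ between each gate of the first ring and each gate of the second. This is the demand $D_{ef}$.

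By Lemma 9(b), all remaining demands can be routed between sites in the remaining ring capacity. Decompose this routing into simple paths on the set of sites. Their total value is at most $|D|+2=B/2$. To realize one such path in the network, we follow ring arcs from site to site. At each site visited, including the first and the last, we pass from one gate to another along the idle bus where necessary. Each path uses each idle bus at most once, so its capacity $B/2$ suffices. ∎

**Lemma 11** *If $I(H)$ has a tight feasible network, then the precolouring of $H$ extends.*

**Proof.** Let $G$ be such a network. We first claim that every edge of $G$ of positive capacity is of one of three kinds:

1. it joins two taps at the same site;
2. it joins two nodes, each of which is a port or a free node;
3. it is a prism edge and has capacity 1.

Consider two nodes that are not as in 1 or 2. They share no bus commodity, and they do not share both of commodities 1 and 2. So they share at most one commodity that is not private. If they are adjacent in a prism, they share exactly the two commodities associated with that edge. If they are opposite corners of a side, they share only that side. If they lie in no common side, they share at most a rim or an owner, and not both. The claim follows from Lemma 5.

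The three prism neighbours of a port are two ordinary nodes and an outer node. Each has degree 3 and can be incident only with edges of kind 3, so all its prism edges are present. A port has degree 4, so it has exactly one further unit of capacity, on an edge of kind 2. A free node has degree 2 and has only edges of kind 2. Hence the edges of kind 2 form six paths that pair up the twelve ports, and possibly some cycles of free nodes.

There is in fact no such cycle. Its node set $X$ would have $c[X]=0$, so by (1) it would contain every group that it meets. Start at an edge of $H$ that has a free node in $X$, and walk in $H$ to a precoloured vertex. The successive groups along this walk overlap, and the last one contains a port. So $X$ would contain a port, a contradiction.

For a coordinate $s$, let $X_s$ contain the prism nodes whose site has a 1 in coordinate $s$. Add to it the free nodes of each of the six paths that has both its ports among these nodes. Define:

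- $\mu_s$, the number of the six paths with exactly one port in $X_s$;
- $m_s$, the number of prisms with nodes both inside and outside $X_s$;
- $\theta_s$, the number of commodities among 1 and 2 that cross $X_s$.

Each of the $m_s$ prisms is cut at exactly two places, and so has four edges in the cut. No edge of kind 1 is in the cut. Therefore

$$c[X_s]\le4m_s+\mu_s.$$

For each of these prisms, two sides and the rim cross $X_s$. In addition, $\pi_s(C)$ supply commodities and $\pi_s(D)$ demand commodities cross $X_s$. By (1),

$$c[X_s]\ge3m_s+\pi_s(C)+\pi_s(D)+\theta_s.$$

The prisms of demand commodities are never cut, and the lane prisms are cut exactly when $s$ is a main coordinate. So $m_s=2\pi_s(C)+6$ for a main coordinate, and $m_s=2\pi_s(C)$ for a colour coordinate. With Lemma 9(a), we obtain

$$\theta_s\le\mu_s-3\quad\text{if $s$ is a main coordinate},\tag{3}$$

$$\theta_s\le\mu_s+1\quad\text{if $s$ is a colour coordinate}.\tag{4}$$

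Let $s$ be a main coordinate. The set $X_s$ separates $q_e$ from $q'_e$ for every lane $e$, so $\theta_s=2$. By (3), $\mu_s\ge5$. Since $X_s$ contains exactly six ports, $\mu_s$ is even, and thus $\mu_s=6$. The two ports of each path therefore differ in all four main coordinates. By the choice of the sites, they are the ports $q_e$ and $q'_e$ of a single lane $e$. We say that the nodes of this path *belong to* $e$. They lie in $X_{(t,i)}$ exactly when $e_t=i$.

Now let $s=(1,i)$. Then $\mu_s=0$, so $\theta_s\le1$ by (4). Let $j$ and $j'$ be the two other colours. The ports of the lanes $(i,j)$ and $(j',j)$ lie in one group of commodity 2, and $X_s$ separates them. So commodity 2 crosses $X_s$, and commodity 1 does not. Symmetrically, commodity 2 crosses none of the sets $X_{(2,i)}$.

It follows that, for $t=1,2$, all ports and free nodes in one group of commodity $t$ belong to lanes with the same $t$-th entry. For $v\in V_t$, the free nodes of the edges at $v$ lie in one such group. Let $\chi(v)$ be this common entry. If $v$ is precoloured $i$, the group contains the ports of the lanes with $e_t=i$, so $\chi(v)=i$. Finally, a free node of an edge $v_1v_2$ belongs to the lane $(\chi(v_1),\chi(v_2))$, whose two entries are different. Thus $\chi$ is a proper extension. ∎

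**Theorem 12** *For every fixed $k\ge k_0$, it is NP-complete to decide whether an instance of $k$-INSP has $\mathrm{OPT}=\frac12\sum_id_i$. This holds even for group instances whose loads all lie between 2 and $\Delta$.*

**Proof.** The equality holds exactly when there is a tight feasible network. Feasibility of a given network can be checked with one linear program for each of the at most $n^{2k}$ scenarios. So the problem is in NP. Hardness for $k=k_0$ follows from Theorem 3 and Lemmas 10 and 11. For larger $k$, add commodities with zero requirements. ∎

## 6. The Best Attainable Additive Error

The instance of Section 5 loses at least one unit of capacity when the precolouring does not extend. With $k$ commodities we can accommodate on the order of $k^2$ copies of it, so that any two copies have at most one commodity in common. Lemma 5 then limits how much the copies can help one another.

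**Theorem 13** *There is an absolute constant $\gamma>0$ with the following property. For every fixed $k\ge k_0$, it is NP-hard to distinguish group instances of $k$-INSP with $\mathrm{OPT}=\mathrm{LB}$ from those with $\mathrm{OPT}>\mathrm{LB}+\gamma k^2$. Consequently, unless P = NP, no polynomial algorithm for such a $k$ always finds a feasible network of value at most $\mathrm{OPT}+\gamma k^2$.*

**Proof.** We first choose $m\ge k^2/(4k_0^4)$ sets of $k_0$ commodities, any two of which have at most one commodity in common. If $k<2k_0^2$, one set suffices. Otherwise we use the standard construction by lines over a finite field. By Bertrand's postulate there is a prime $\rho$ with $k/(2k_0)\le\rho\le k/k_0$, and then $\rho\ge k_0$. Identify $k_0\rho$ of the commodities with the points of $\{0,\dots,k_0-1\}\times\mathbb Z_\rho$, and take the $m=\rho^2$ sets

$$\{(x,\,ux+v):0\le x<k_0\},\qquad u,v\in\mathbb Z_\rho .$$

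Take $m$ node-disjoint copies of $I(H)$, each using one of these sets as its commodities. The groups of a commodity are its groups in all the copies that use it. This is a group instance with loads between 2 and $\Delta$, so $\mathrm{LB}=\frac12\sum_id_i$.

Suppose the precolouring extends. Take the network of Lemma 10 on every copy. The union is tight. It is also feasible, since each pair with a positive requirement lies within one copy. So $\mathrm{OPT}=\mathrm{LB}$.

Suppose the precolouring does not extend, and let $G$ be any feasible network. Call a copy *marked* if it contains a node that is not tight, or a neighbour of such a node. We claim that every copy is marked. In an unmarked copy, all nodes and all their neighbours are tight. Nodes of different copies share at most one commodity, so by Lemma 5 no edge leaves this copy. The restriction of $G$ to it is then a tight feasible network for $I(H)$, contrary to Lemma 11.

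Let $\xi_i=c[\{i\}]-d_i$. A node with $\xi_i\ge1$ has at most $\Delta+\xi_i$ neighbours, so it marks at most $\Delta+\xi_i+1\le(\Delta+2)\xi_i$ copies. Hence

$$z(G)-\mathrm{LB}=\frac12\sum_i\xi_i\ \ge\ \frac{m}{2(\Delta+2)}\ \ge\ \frac{k^2}{8(\Delta+2)k_0^4}.$$

The first statement follows with $\gamma=1/\big(9(\Delta+2)k_0^4\big)$. An algorithm with additive error $\gamma k^2$ would return a value at most $\mathrm{LB}+\gamma k^2$ exactly when the precolouring extends. This proves the second statement. ∎

By Theorems 8 and 13, unless P = NP, the least additive error attainable in polynomial time lies between $\gamma k^2$ and $\frac32k(k+2)$ for every fixed $k\ge k_0$.
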